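# Limits of the z-Domain Convergence Test for Noncausal Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Koscielniak proposed to certify iterative learning control (ILC) with $M$ time advances by $M+1$ z-domain conditions, one for each truncation of the learning function. This paper determines how far that test extends, for stable rational single-input, single-output plants. Without a filter, its strict form guarantees monotonic convergence. With a zero-phase filter included in each condition, the test admits divergent loops, and we find sharp laws for their growth per iteration. For a fixed filter applied as a Toeplitz matrix, whose deepest spectral null has order $2k$, the worst growth factor at any fixed test level $\rho>0$ is $(c_Q+o(1))\rho M^{2k-1}$, on all trials of length at least $2M$. The constant is explicit, and equals 1 for the filter $(1,2,1)/4$. With forward–backward filtering, the worst factor on long trials, over all zero-phase filters of gain at most one, has exact order $M^{1/4}$. If only the classical condition on the untruncated learning function is imposed, this last worst case exceeds every power of $M$.

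## INTRODUCTION

ILC improves a repeated task by using the record of one trial to correct the next. With plant $\mathbf P$, learning matrix $\mathbf L$ and filter $\mathbf Q$, a record of $N$ samples is iterated by

$$\mathbf G_N=\mathbf Q(\mathbf I-\mathbf P\mathbf L).$$

Asymptotic convergence means that the spectral radius $r(\mathbf G_N)$ is below 1. Monotonic convergence means that the Euclidean operator norm is below 1. The classical substitute for these matrix conditions is $|Q(1-PL)|<1$ on the unit circle. On finite trials it suffices when $Q$ and $L$ are causal [1].

Koscielniak [2] observed that time advances, or lifts, discard data at the start of the record. He therefore imposed $|1-PL_p|\le1$ on every truncation $L_p$ of $L$, and reported agreement with matrix computations. He also suggested adding a low-pass filter to suppress wave-like solutions. His test is stated for $\mathbf Q=\mathbf I$. We study that test and its direct extension, in which each condition is weighted by $Q$ as in the classical criterion.

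Finite-trial frequency conditions are known for gradient learning [3], for suitably padded zero-phase learning [4], and for other noncausal schemes [5]. The treatment of the ends of a trial is known to affect convergence [4, 6]. It is also known that products of Toeplitz matrices can have eigenvalues outside the range of the product symbol [7]. I know of no earlier sharp bound on the divergence that these effects permit.

*The contribution here is a pair of such bounds, with matching constructions: one for the end of the trial and one for its start.* The second also measures the value of Koscielniak's extra conditions, which reduce super-polynomial growth in $M$ to order $M^{1/4}$.

### Loops, filters and the test

Put $w=1/z$. For a function $a$ on $|w|=1$, let $a[n]$ be its coefficient of $w^n$, $\|a\|$ its supremum norm, and $\int a$ its mean. Let $T_N(a)=(a[i-j])_{0\le i,j<N}$.

A *loop with $M\ge1$ lifts* consists of a real rational plant $P(w)$, without poles in $|w|\le1$, and real gains $\alpha_0,\dots,\alpha_M$. Write

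$$L_p=\sum_{q=0}^{\min(p,M)}\alpha_qw^{-q},\qquad L=L_M,\qquad F_p=1-PL_p,$$

and set $\mathbf P=T_N(P)$, $\mathbf L=T_N(L)$.

A *zero-phase filter* is a function $Q(w)=R(w)R(1/w)$ with $Q\le1$ on the circle. Here $R\not\equiv0$ is real rational, with no poles in $|w|\le1$ and no zeros in $|w|<1$. By the Fejér–Riesz theorem, this includes every nonzero even trigonometric polynomial with values in $[0,1]$. We consider two implementations:

- the *Toeplitz form*, $\mathbf Q=T_N(Q)$;
- the *forward–backward form*, $\mathbf Q=T_N(R)^{\rm T}T_N(R)$.

The *level* of a loop is $\max_{0\le p\le M}\|QF_p\|$. The loop *passes* if its level is below 1.

In Toeplitz form, $\mathbf Q(\mathbf I-\mathbf L\mathbf P)$ has the same eigenvalues as $\mathbf G_N$, by transposition and time reversal. The spectral results for that form therefore cover both orderings.

## TOEPLITZ OPERATORS

Let $\Pi$ project $L^2$ of the circle onto the nonnegative powers of $w$. Put $\Pi^\perp=I-\Pi$, and let $T(a)=\Pi a\Pi$ act on the range of $\Pi$. For continuous symbols,

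$$T(ab)-T(a)T(b)=\Pi a\Pi^\perp b\Pi \tag{1}$$

is compact. It vanishes if $b$ is causal ($b[n]=0$ for $n<0$) or $a$ is anticausal ($a[n]=0$ for $n>0$).

### Columns

Matrix multiplication gives the column structure found in [2]:

$$(\mathbf I-\mathbf P\mathbf L)_{ij}=F_j[i-j]. \tag{2}$$

Note that $w^jF_j$ is causal.

**Lemma 1.** *Suppose $\|a_j\|\le\rho$ for $j\ge0$, and $a_j=a_M$ for $j\ge M$. Then the matrix $(a_j[i-j])_{i\in\mathbb Z,\,j\ge0}$ has columns of norm at most $\rho$, and operator norm at most $\rho\sqrt{M+1}$.*

*Proof.* The column bound follows from Parseval's identity. Grouping the terms with $j\ge M$ gives

$$\Big\|\sum_jx_jw^ja_j\Big\|_2\le\rho\sum_{j<M}|x_j|+\rho\Big(\sum_{j\ge M}|x_j|^2\Big)^{1/2}\le\rho\sqrt{M+1}\,\|x\|_2 .\qquad\square$$

### The two ends

As $N\to\infty$, the matrix $\mathbf G_N$ converges strongly, in either form, to the *start operator*

$$G_{\rm s}=T(Q)-T(QP)T(L).$$

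After time reversal it converges strongly to the *end operator*

$$G_{\rm e}=\begin{cases}T(Q)T(\bar F_M)&\text{in Toeplitz form},\\ T(R)T(\bar R)T(\bar F_M)&\text{in forward–backward form}.\end{cases}$$

We use the following stability theorem [8, Chs. 2–3]. A finite sum of finite products of matrices $T_N(a)$, with continuous symbols, has uniformly bounded inverses for large $N$ if and only if both its strong limit and its time-reversed strong limit are invertible.

**Lemma 2.** *We have $\limsup_N r(\mathbf G_N)\le\max\{r(G_{\rm s}),r(G_{\rm e})\}$. Every spectral point $\lambda_0$ of $G_{\rm s}$ or $G_{\rm e}$ with $|\lambda_0|>\|QF_M\|$ is a limit of eigenvalues of $\mathbf G_N$ as $N\to\infty$.*

*Proof.* By the stability theorem and Neumann series, $(\lambda-\mathbf G_N)^{-1}$ is uniformly bounded for large $N$ on any compact set that avoids both spectra. Since $\sup_N\|\mathbf G_N\|<\infty$, the first claim follows.

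By (1), both limit operators are compact perturbations of operators of norm $\|QF_M\|$. So $\lambda_0$ is an isolated eigenvalue, and small circles around it avoid both spectra. Suppose one such circle encloses no eigenvalue of $\mathbf G_N$ for infinitely many $N$. The maximum principle then bounds $(\lambda_0-\mathbf G_N)^{-1}$ along that subsequence. But truncations of the eigenvector, reversed if necessary, satisfy $(\lambda_0-\mathbf G_N)x_N\to0$, a contradiction. $\square$

## CONSTANT FILTERS

We begin with the setting of [2], where the strict inequality turns out to matter. The proof of (a) adapts a congruence argument used for gradient learning in [3].

**Theorem 1.** *Let $Q$ be a constant $q\in(0,1]$.*

*(a) If $q=1$ and the loop passes, then $\|\mathbf G_N\|\le\|F_M\|<1$ for every $N$.*

*(b) A loop of level $\rho$ has $\|\mathbf G_N\|\le\rho\sqrt{M+1}$. For every $q$ and $M$, some loop of level $q$ attains equality for all $N>M$.*

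*Proof.* (a) The maximum principle gives $|1-\alpha_0P|<1$ on the closed disc. Hence $1/P$ is causal and $U=T(1/P)$ is the inverse of $T(P)$. Put $\beta=\|F_M\|<1$. By (1), $UU^*\le T(|P|^{-2})$, and so

$$\begin{aligned}U(\beta^2-G_{\rm s}G_{\rm s}^*)U^*&=-(1-\beta^2)UU^*+T\big(2\operatorname{Re}(L/\bar P)-|L|^2\big)\\&\ge T\big((\beta^2-|F_M|^2)/|P|^2\big)\ge0 .\end{aligned}$$

Thus $\|G_{\rm s}\|\le\beta$. By (2), $\mathbf G_N$ is a leading block of $G_{\rm s}$.

(b) The bound follows from (2) and Lemma 1. For equality, take $P=1+w$ and $L=z-z^2+\dots\pm z^M$. Then $F_p=(-z)^p$ for $p\le M$, so the first $M+1$ entries of the first row of $\mathbf G_N$ have modulus $q$. $\square$

Taking $q=1$ shows that the non-strict test allows a single iteration to multiply the sum of squares by $M+1$.

## THE END OF THE TRIAL

In this section the filter is fixed and in Toeplitz form.

### Filters with a null

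Suppose that $R$ vanishes somewhere on the circle, as it does for binomial, Butterworth and notch filters. Let $k$ be the largest multiplicity of such a zero, and let $\zeta_1,\dots,\zeta_m$ be the zeros on the circle of that multiplicity. Define

$$c_a=\lim_{w\to\zeta_a}\frac{|R(w)|^2}{|w-\zeta_a|^{2k}},\qquad g_a=\frac{R}{\sqrt{c_a}\,(1-\bar\zeta_aw)},$$

$$\Gamma_{ab}=\int\bar g_ag_b,\qquad c_Q=\frac{\|\Gamma\|}{(2k-1)!}.$$

Since $\Gamma$ is a nonzero Gram matrix, $c_Q>0$.

**Theorem 2.** *Fix such a filter and any $\rho>0$, and let $M\to\infty$.*

*(a) Uniformly over loops of level at most $\rho$ and over $N\ge2M$,*
$$r(\mathbf G_N)\le(c_Q+o(1))\,\rho M^{2k-1}.$$

*(b) There are loops of level at most $\rho$, with plant order bounded independently of $M$, such that for all $N\ge2M$,*
$$r(\mathbf G_N)\ge(c_Q-o(1))\,\rho M^{2k-1}.$$

For $R=((1+w)/2)^k$ we get $\Gamma=\binom{2k-2}{k-1}$. The worst growth factor is thus asymptotic to $\rho M$ for the filter $(1,2,1)/4$, and to $\rho M^3/3$ for $(1,4,6,4,1)/16$.

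*Proof.* We reduce the large eigenvalues to those of an $m\times m$ matrix. In Steps 1–3, constants may depend on $Q$ and $\rho$, but not on the loop, $M$ or $N$. Take $M$ large and put

$$s=1-1/M,\qquad b_n=\binom{n+2k-1}{2k-1}.$$

Then $s^{-M}\le4$ and $b_M\sim M^{2k-1}/(2k-1)!$.

**Step 1: coefficients.** For $p\le M$, the function $u_p=w^pR^2F_p$ is analytic on the closed disc, and the level condition bounds it by $\rho$. So $|F_p|\le4\rho|R|^{-2}$ on $|w|=s$. For $|\zeta|=1$, the mean of $|w-\zeta|^{-e}$ on that circle is $O(M^{e-1})$ if $e>1$, and $O(\log M)$ if $e=1$. Cauchy's formula and Parseval's identity give

$$s^n|F_p[n]|=O(M^{2k-1}),\qquad\sum_ns^{2n}|F_M[n]|^2=O(M^{4k-1}). \tag{3}$$

Write

$$R^{-2}=\sum_a\frac{\epsilon_a}{c_a}(1-\bar\zeta_aw)^{-2k}+E,\qquad|\epsilon_a|=1,$$

where $E$ is analytic in the open disc and has poles of order at most $2k-1$ on the circle. Define

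$$x_a=\epsilon_a\bar\zeta_a^M\sum_{j=0}^M\frac{b_{M-j}}{b_M}\,u_M[j]\,\zeta_a^j,\qquad X=\operatorname{diag}(x_a). \tag{4}$$

The sum is a Cesàro mean of $u_M$ of order $2k-1\ge1$, hence a convex combination of Fejér means. Therefore $|x_a|\le\rho$.

Now $F_M[n]$ is the mean of $w^{-M-n}u_MR^{-2}$ over $|w|=s$. In the $a$-th partial fraction, replace $w^{-n}$ by $\bar\zeta_a^n$, using $|w^{-n}-\bar\zeta_a^n|\le ns^{-n}|w-\zeta_a|$. For $n\ge1$ this yields

$$F_M[n]=b_M\sum_a\frac{x_a}{c_a}\bar\zeta_a^n+O\big(ns^{-n}M^{2k-2}\log M\big). \tag{5}$$

**Step 2: a perturbation of fixed rank.** By (2), the causality of $w^jF_j$ and the evenness of $Q$,

$$(\mathbf G_N)_{ij}=(QF_j)[i-j]-\sum_{l\ge0}Q[N+l-i]\,F_j[N+l-j].$$

A stable state-space realization of the causal part of $Q$ gives $Q[t+l+1]=v_t^{\rm T}y_l$ for $t,l\ge0$. The vectors $v_t,y_l$ have fixed dimension and decay exponentially. Conjugation by $\operatorname{diag}(s^{i-N})$ turns $\mathbf G_N$ into $A-VY$, where

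$$A_{ij}=s^{i-j}(QF_j)[i-j],\qquad V_{i,\cdot}=s^{i-N}v_{N-1-i}^{\rm T},\qquad Y_{\cdot,j}=s^{N-j}\sum_{l\ge0}y_lF_j[N+l-j].$$

For $p\le M$ we have $QF_p=w^{-p}u_pR(1/w)/R(w)$. The last ratio is rational and unimodular on the circle, so it is bounded nearby. Lemma 1 therefore applies to the symbols $(QF_j)(sw)$ with a constant bound. The norms of the rows of $V$ also have a bounded sum. Hence

$$\|A\|=O(M^{1/2}),\qquad\|AV\|=O(1). \tag{6}$$

For fixed $n$, the vector $(s^{n-j}F_j[n-j])_j$ has norm $O(M^{2k-1/2})$. To see this, use the first bound in (3) for $j<M$ and the second for $j\ge M$. Summing with weights $s^{-l}\|y_l\|$ gives

$$\|Y\|=O(M^{2k-1/2}). \tag{7}$$

**Step 3: the large eigenvalues.** We have

$$YV=\sum_{0\le t<N}\sum_{l\ge0}y_lv_t^{\rm T}F_{N-1-t}[t+l+1].$$

For $t<M$, the assumption $N\ge2M$ gives $F_{N-1-t}=F_M$. By (3), the terms with $t\ge M$ are exponentially small in $M$. Substituting (5),

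$$\frac{YV}{b_M}=\sum_a\frac{x_a}{c_a}\,\mathbf y_a\mathbf v_a^{\rm T}+O\Big(\frac{\log M}{M}\Big),\qquad \mathbf y_a=\sum_ly_l\bar\zeta_a^l,\quad\mathbf v_a=\sum_tv_t\bar\zeta_a^{t+1}. \tag{8}$$

Since $Q[n]=\int Qw^n$, Abel summation gives

$$\mathbf v_a^{\rm T}\mathbf y_b=\int\frac{Q\,\bar\zeta_aw}{(1-\bar\zeta_aw)(1-\bar\zeta_bw)}=-\sqrt{c_ac_b}\,\Gamma_{ab}. \tag{9}$$

The passage to the limit is dominated because $Q$ vanishes to at least second order at each $\zeta_a$.

Fix $\varepsilon>0$ and put $\lambda=b_M\mu$ with $|\mu|\ge\varepsilon$. By (6), $\|A\|\le|\lambda|/2$ for large $M$. So $\lambda$ is an eigenvalue of $\mathbf G_N$ exactly when

$$\Delta(\mu)=\det\big(I+Y(\lambda-A)^{-1}V\big)=0 .$$

By (6) and (7),

$$Y(\lambda-A)^{-1}V-\frac{YV}{\lambda}=\frac{Y(\lambda-A)^{-1}AV}{\lambda}=O(\varepsilon^{-2}M^{-1/2}).$$

Equations (8) and (9), with Sylvester's determinant identity, now give $\Delta(\mu)=\det(I-X\Gamma/\mu)+o(1)$, uniformly for $|\mu|\ge\varepsilon$.

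Any sequence of loops and trial lengths has a subsequence along which $X$ converges. Apply Hurwitz's theorem there, and let $\varepsilon\to0$. It follows that, uniformly,

$$r(\mathbf G_N)=b_M\big(r(X\Gamma)+o(1)\big). \tag{10}$$

Since $r(X\Gamma)\le\rho\|\Gamma\|$, this proves (a).

**Step 4: attainment.** Fix $0<\rho'<\rho$ and a large integer $D$. Put $\delta=D^{-1/2}$ and $\tau=\rho'\delta$. For $M\ge D$ and $0<\kappa<1$, take

$$P=1+\frac{\tau}{R(\kappa w)^2},\qquad L=1+\delta w^{-M}W,\qquad W=\sum_a\bar\epsilon_a\zeta_a^M\sum_{j=0}^{D-1}(\bar\zeta_aw)^j .$$

The plant is stable and of bounded order. The gains are real, because nonreal terms occur in conjugate pairs.

Summing geometric series gives $|L_p-1|\le\delta\sum_a\min(D,2/|w-\zeta_a|)$ on the circle. Thus $\|Q(L_p-1)\|=O(\delta)$ and $\|L_p\|\le\delta D+O(1)$.

Also $\limsup_{\kappa\to1}\|R(w)/R(\kappa w)\|\le1$. Indeed, each zero on the circle contributes a factor of at most $2/(1+\kappa)$, and the other factors tend uniformly to 1. Since

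$$F_p=(1-L_p)-\tau L_p/R(\kappa w)^2,$$

the level is at most $\rho'+O(\delta)$ for $\kappa$ near 1. This is below $\rho$ for large $D$, independently of $M$.

For each $M$, the numbers (4) are continuous at $\kappa=1$, where

$$u_M=-\tau w^M-\delta(R^2+\tau)W .$$

The first term contributes $O(1/b_M)$ to $x_a$. For fixed $D$, the polynomials $W$ have bounded degree and coefficients. So the Cesàro mean of the second term at $\zeta_a$ is $-\delta\tau W(\zeta_a)+o(1)$. Finally, $W(\zeta_a)=\bar\epsilon_a\zeta_a^MD+O(1)$.

Choosing $\kappa=\kappa(M)$ close enough to 1, we obtain $X=-\rho'I+O(1/D)+o(1)$. Apply (10), and let $D\to\infty$ and $\rho'\to\rho$ sufficiently slowly with $M$. This proves (b). $\square$

### Filters without a null

Removing the nulls does not restore the test.

**Theorem 3.** *For every non-constant zero-phase filter in Toeplitz form, some passing loop has $\liminf_Nr(\mathbf G_N)>1$.*

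*Proof.* By Theorem 2 we may assume $Q>0$. The causal function $R(0)/R$ is non-constant and has constant term 1, so Parseval's identity gives $R(0)^2\int Q^{-1}>1$. Choose a positive even trigonometric polynomial $E$, slightly below $1/Q$, with $\|QE\|<1$ and $R(0)^2\int E>1$.

The operator $T(Q)T(E)$ is similar to the self-adjoint operator $T(R)T(E)T(R)^*$, whose first diagonal entry is $R(0)^2\int E$. It therefore has a spectral point of modulus greater than 1. By (1), that point is isolated. It is an outlier of the kind studied in [7].

The set where $Q=1$ is finite. By Dirichlet's simultaneous approximation theorem, some $M>\deg E$ has $\operatorname{Re}w^M>0$ throughout that set. Take $P=w^M(1+E)$ and $L=\delta+w^{-M}$. Then

$$F_p=1-\delta P\quad(p<M),\qquad F_M=-E-\delta P .$$

Near the set where $Q=1$, the real part of $P$ is bounded below by a positive number. Away from it, $Q$ is bounded away from 1. So the loop passes for small $\delta>0$. The isolated spectral point persists, with its sign reversed, in $G_{\rm e}=-T(Q)T(E+\delta\bar P)$. Lemma 2 finishes the proof. $\square$

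## THE START OF THE TRIAL

The plants in Theorem 2(b) have sharp resonances at the nulls of the filter. On long trials, the resulting growth can be limited by bounding $\|F_M\|$, or removed by forward–backward filtering. A second mechanism, located at the start of the trial, survives both remedies.

**Theorem 4.**

*(a) There is an absolute constant $C$ such that, for every zero-phase filter and every loop of level at most 1,*

$$\limsup_Nr(\mathbf G_N)\le\begin{cases}CM^{1/4}&\text{in forward–backward form},\\ \max\{CM^{1/4},\|F_M\|\}&\text{in Toeplitz form}.\end{cases}$$

*(b) Fix a non-constant zero-phase filter $Q_0$ and $\varepsilon>0$. There is $c>0$ with the following property. For every large $M$, there are a zero-phase filter $Q$ with $\|Q-Q_0\|\le\varepsilon$ and a passing loop with $\|PL\|\le\varepsilon$ such that, in both forms,*

$$\liminf_Nr(\mathbf G_N)\ge cM^{1/4}.$$

*(c) If "passing" in (b) is weakened to the single condition $\|QF_M\|<1$, the exponent $1/4$ can be replaced by any fixed number.*

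### Upper bound

*Proof of (a).* In Toeplitz form, $r(G_{\rm e})\le\|F_M\|$. In forward–backward form, $G_{\rm e}$ has the same nonzero spectrum as $T(\bar R)T(\bar F_M)T(R)=T(Q\bar F_M)$, so $r(G_{\rm e})\le1$. By Lemma 2 it remains to bound $r(G_{\rm s})$. We may assume $L\not\equiv0$.

Put $h=QP$. The level condition gives $\|hL_p\|\le2$ for all $p$. Recall that $I+AB$ is invertible exactly when $I+BA$ is. Hence, for $|\lambda|>1$, the operator $\lambda-G_{\rm s}$ is invertible exactly when

$$\Phi(\lambda)=I+\sum_{n\ge0}\lambda^{-n-1}Z_n,\qquad Z_n=T(L)T(Q)^nT(h), \tag{11}$$

is invertible. We estimate $Z_0$, $Z_1$ and the remaining terms separately.

First, $Z_0=T(Lh)$, so $\|Z_0\|\le2$.

Second, $Z_1=\Pi QL\Pi h\Pi$. The norm of $a\Pi b$ on $L^2$ depends only on $|a|$ and $|b|$. Taking adjoints thus gives $\|Z_1\|\le\|L\Pi h\|=\|h\Pi L\|$. The operator $h\Pi L$ sends $w^j$ to $w^jhL_j$ for $j\ge0$, and to zero for $j<0$. By Lemma 1, $\|Z_1\|\le2\sqrt{M+1}$.

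For $n\ge2$ we use a weight. Let $\mathcal M$ be the centred Hardy–Littlewood maximal operator on the circle, and put

$$\omega=\big(\mathcal M(|L|^4)\big)^{1/2}\ge|L|^2 .$$

The square root of a maximal function is an $A_1$ weight with an absolute constant [9]. The norm of $\Pi$ on $L^2(\omega)$ is bounded in terms of the $A_2$ constant of $\omega$, and hence of its $A_1$ constant [10]. So this norm is at most an absolute constant $C_0$.

We claim that

$$\omega|h|^2\le CM^{3/2}. \tag{12}$$

Regard the symbols as functions of $\theta$, where $w=e^{i\theta}$. Fix $\theta$, and put $B=\max_p|L_p(\theta)|$ and $\xi=e^{-it}$. Summation by parts gives

$$L(\theta+t)=(1-\xi)U(t)+L(\theta)\xi^M,\qquad U(t)=\sum_{p<M}L_p(\theta)\xi^p .$$

Here $\|U\|\le MB$ and $\int|U|^2\le MB^2$, so $\int|U|^4\le M^3B^4$. For $0<\delta\le\pi$ it follows that

$$\frac1{2\delta}\int_{-\delta}^{\delta}|L(\theta+t)|^4\,dt\le8B^4+8\pi\delta^3M^3B^4 .$$

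Since $B|h(\theta)|\le2$, this proves (12).

Now $Z_nx=\Pi L(\Pi Q)^n\Pi hx$, and multiplication by $Q$ is a contraction on $L^2(\omega)$. Therefore

$$\|Z_nx\|_2\le C_0^{n+1}\|hx\|_{L^2(\omega)}\le C\,C_0^{n+1}M^{3/4}\|x\|_2 .$$

Altogether,

$$\|\Phi(\lambda)-I\|\le\frac2{|\lambda|}+\frac{2\sqrt{M+1}}{|\lambda|^2}+CM^{3/4}\sum_{n\ge3}\Big(\frac{C_0}{|\lambda|}\Big)^n .$$

This is below 1 once $|\lambda|$ exceeds a large absolute multiple of $M^{1/4}$. $\square$

### Construction

*Proof of (b) and (c).* We place the plant and the learning function in essentially separate frequency bands, so that their product is small. A small ripple in the filter then couples the bands through the start of the trial.

**Step 1: chirps.** Let $\Omega$ be the union of an open arc and its mirror image, chosen so that its closure avoids $\theta=0,\pi$ and satisfies $0<Q_0<1$. Take nonzero, smooth, even functions $0\le\phi,\chi\le1$ with disjoint compact supports in $\Omega$. Let $J\subset\Omega$ be an open neighbourhood of $\operatorname{supp}\chi$ on which $\phi=0$. Put

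$$\psi(\theta)=\tfrac12\theta+\tfrac14\sin\theta,\qquad f=\phi\,e^{iM\psi},\qquad\gamma=\chi\,e^{iM\psi}\qquad(|\theta|\le\pi).$$

Both $f$ and $\gamma$ are smooth on the circle and have real coefficients.

Since $\frac14\le\psi'\le\frac34$, repeated integration by parts shows that their coefficients with $n\notin[1,M]$ are $O((M+|n|)^{-K})$ for every $K$. Their truncations $f_M,\gamma_M$ to $1\le n\le M$ thus differ from them uniformly by $O(M^{-K})$ for every $K$. The same coefficient estimate holds at negative indices for $Q_0f$, $f^2$, $Q_0\gamma$ and $\gamma^2$.

For $\theta_0\notin J$, summing a geometric series gives

$$\sum_{n=1}^p\gamma[n]e^{in\theta_0}=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\theta)e^{iM\psi(\theta)}\,\frac{e^{i(\theta_0-\theta)}-e^{i(p+1)(\theta_0-\theta)}}{1-e^{i(\theta_0-\theta)}}\,d\theta=O(M^{-1/2}), \tag{13}$$

uniformly in $p$ and $\theta_0$. The bound is van der Corput's second-derivative estimate [11, Ch. VIII]. It applies because both phases have second derivative $M\psi''$, of modulus at least a fixed multiple of $M$ on $\Omega$, and the amplitudes are bounded in $C^1$.

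**Step 2: the loop.** Take $H=M^{1/2}$ for (b). For (c), take $H=M^e$ with any fixed $e\ge1/2$. Fix a small $\eta\in(0,\varepsilon/3)$ with $4\eta\le Q_0\le1-4\eta$ on $\Omega$. Define

$$P=\eta f_M+\frac1{HM},\qquad L=1+\eta H\bar\gamma_M,\qquad\hat Q=Q_0+2\eta\operatorname{Re}(f+\gamma).$$

The function $\hat Q$ is even and takes values in $[0,1]$. Let $Q$ be a Fejér mean of $\hat Q$ with $\|Q-\hat Q\|\le1/M$. Then $Q$ is a zero-phase filter, and $\|Q-Q_0\|\le\varepsilon$ for large $M$.

We check the conditions for all $p$ in case (b), and for $p=M$ in case (c).

Outside $J$ we have $|L_p-1|\le1/2$. In case (b) this follows from (13) for small $\eta$. In case (c) it follows from $\gamma_M=O(M^{-K})$ there. On $J$ we have $|P|\le2/(HM)$, and $|L_p|\le1+H\sqrt M$ by Cauchy–Schwarz. Hence $\|PL_p\|\le2\eta$ for large $M$.

On $\Omega$ this gives $|QF_p|\le(1-2\eta+1/M)(1+2\eta)<1$. Outside $\Omega$, the number $HM\cdot PL_p=(1+o(1))L_p$ has real part at least $1/3$ and modulus at most 2. So $|F_p|<1$ there for large $M$. The required conditions therefore hold.

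**Step 3: the eigenvalue.** Both $\|h\|$ and $\|L\|/H$ are bounded. Put $\lambda=\mu\sqrt H$ in (11). The term $n=0$ and the sum over $n\ge2$ are then $O(H^{-1/2})$, locally uniformly for $\mu\ne0$.

The supports of $f$ and $\gamma$ are disjoint, so (1) gives

$$Z_1/H=\eta^2T(\hat Q\bar\gamma)T(\hat Qf)+o(1)=-\eta^2\,\Pi\hat Q\bar\gamma\,\Pi^\perp\hat Qf\,\Pi+o(1).$$

We have $\hat Qf=Q_0f+\eta f^2+\eta\phi^2$. By Step 1, $\Pi^\perp\hat Qf\Pi\to\eta\Pi^\perp\phi^2\Pi$ in norm. Likewise $\Pi\hat Q\bar\gamma\Pi^\perp\to\eta\Pi\chi^2\Pi^\perp$. Using (1) once more,

$$\Phi(\mu\sqrt H)\longrightarrow I+\eta^4\mu^{-2}\mathcal K,\qquad\mathcal K=T(\chi^2)T(\phi^2),$$

in norm and locally uniformly.

The operator $\mathcal K$ is compact because $\chi\phi=0$. Its factors are positive and injective, since a nonzero function in the Hardy space cannot vanish on an arc. It has the same nonzero spectrum as the nonzero positive operator $T(\chi^2)^{1/2}T(\phi^2)T(\chi^2)^{1/2}$. So $\mathcal K$ has an eigenvalue $\nu>0$.

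The limit above is singular at $\mu_0=i\eta^2\sqrt\nu$, and invertible on a small circle around $\mu_0$. For every large $M$, $\Phi(\mu\sqrt H)$ must be singular somewhere inside that circle. Otherwise the maximum principle would bound its inverse at $\mu_0$ along a subsequence, and the limit would be invertible there.

Thus $G_{\rm s}$ has a spectral point of modulus at least $|\mu_0|\sqrt H/2$. Lemma 2 gives (b) and (c). $\square$

## FILTERED 4-TERM LEARNING

Failure does not require large $M$. Take a first-order plant from the family studied in [2], three lifts, and the three-tap filter in Toeplitz form:

$$P=\frac1{1+0.9w},\qquad L=2-\tfrac32(z-z^2+z^3),\qquad Q=\frac{z+2+w}4 .$$

**The loop passes.** We have $\|QP-(1+z)/4\|=1/38$ and $\|L_p\|\le13/2$. For $p=0,1,2,3$, the functions $Q-(1+z)L_p/4$ are

$$\frac{w-z}4,\qquad\frac{2w+z+3z^2}8,\qquad\frac{2w+z-3z^3}8,\qquad\frac{2w+z+3z^4}8 .$$

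So the level is at most $3/4+13/76<0.93$.

**The loop diverges on all long trials.** For $|\sigma|<1$ put $e_\sigma=(\sigma^{j+1})_{j\ge0}$ and $\ell(\sigma)=2-\frac32(\sigma-\sigma^2+\sigma^3)$. For $\sigma\ne0,-0.9$, direct summation gives

$$T(Q)e_\sigma=Q(\sigma)e_\sigma-\tfrac14(1,0,0,\dots),\qquad T(P)e_\sigma=\frac{\sigma\,(e_\sigma-e_{-0.9})}{\sigma+0.9},\qquad T(L)e_\sigma=\ell(\sigma)e_\sigma .$$

For $\sigma\in[-\frac14,-\frac15]$, define $\tau$ by $(\sigma+0.9)(\tau+0.9)=0.01$. The function $\kappa(x)=(1+x)^2/(4(x+0.9))$ takes the same value at $\sigma$ and $\tau$. Since $G_{\rm e}^*=(I-T(L)T(P))T(Q)$, both boundary terms cancel in

$$G_{\rm e}^*(e_\sigma-e_\tau)=\Lambda(\sigma)e_\sigma-\Lambda(\tau)e_\tau,\qquad\Lambda=Q-\kappa\ell .$$

The endpoint values, to three decimals, are:

| $\sigma$ | $\tau$ | $\Lambda(\sigma)$ | $\Lambda(\tau)$ |
|---|---|---|---|
| $-1/4$ | $-23/26$ | $-1.102$ | $-1.202$ |
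| $-1/5$ | $-31/35$ | $-1.342$ | $-1.272$ |

By continuity, $\Lambda(\sigma)=\Lambda(\tau)$ somewhere in the interval, and this common value is an eigenvalue of $G_{\rm e}^*$. Throughout the interval, $\kappa>0.216$, $\ell(\tau)>5.5$ and $Q(\tau)<0$. The eigenvalue is therefore below $-1.18$. By Lemma 2, $r(\mathbf G_N)>1.18$ for all large $N$.

## CONCLUSION

The strict form of Koscielniak's test is a valid certificate for unfiltered learning. Its filtered extension fails for every non-constant zero-phase filter in Toeplitz form. If the filter has a null, no fixed safety margin helps, and the worst growth factor is asymptotic to $c_Q\rho M^{2k-1}$.

Forward–backward filtering removes the instability at the end of long trials. The truncation conditions then limit growth to order $M^{1/4}$, whereas the classical condition alone gives no polynomial limit. The filters attaining these last bounds depend on $M$, so they describe the worst case over filters, and a particular fixed filter may behave better.

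## REFERENCES

[1] D. A. Bristow, M. Tharayil and A. G. Alleyne, "A survey of iterative learning control", *IEEE Control Syst. Mag.*, vol. 26, no. 3, 2006.

[2] S. R. Koscielniak, "Foundations of Iterative Learning Control", arXiv:2304.08549, 2023.

[3] D. H. Owens, J. Hätönen and S. Daley, "Robust monotone gradient-based discrete-time iterative learning control", *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[4] K. Krishnamoorthy and T.-C. Tsao, "Design and implementation of repetitive control based noncausal zero-phase iterative learning control", arXiv:1408.2490, 2014.

[5] M. M. Ghazaei Ardakani, S. Z. Khong and B. Bernhardsson, "On the convergence of iterative learning control", *Automatica*, vol. 78, pp. 266–273, 2017.

[6] J. Wallén, S. Gunnarsson and M. Norrlöf, "Analysis of boundary effects in iterative learning control", *Int. J. Control*, vol. 86, 2013.

[7] B. Bercu, J.-F. Bony and V. Bruneau, "Spectrum of the product of Toeplitz matrices with application in probability", arXiv:0712.1302, 2007.

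[8] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.

[9] R. R. Coifman and R. Rochberg, "Another characterization of BMO", *Proc. Amer. Math. Soc.*, vol. 79, 1980.

[10] R. Hunt, B. Muckenhoupt and R. Wheeden, "Weighted norm inequalities for the conjugate function and Hilbert transform", *Trans. Amer. Math. Soc.*, vol. 176, 1973.

[11] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
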